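# A Complexity Classification of Buyer Coalition Formation under Wholesale Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Buyers who pool their orders obtain lower unit prices. Dávila-Gálvez et al. proved that forming coalitions of maximum surplus is NP-hard even when every bundle is a single product. We classify this problem for every set of positive non-increasing price functions and every class of bundle lists closed under deleting bundles and renaming products. Four cases are polynomial. Two further cases can be approximated within a polynomial factor. Outside the four polynomial cases, these two have no approximation scheme unless P = NP. In every other case it is NP-hard to decide whether any positive surplus is possible.

For single-product bundles whose last discount starts at a fixed quantity $\tau\ge3$, the best approximation ratio is within an additive $4\sqrt\tau+7$ of that of weighted $\tau$-set packing. It is therefore $(1/4+o(1))\tau$ unless NP ⊆ BPP. Finally, under the Exponential Time Hypothesis, instances with $n$ buyers and $m$ products cannot be solved in time $f(m)n^{o(m)}$, even with single-product bundles and a linear price.

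*Keywords:* Coalition formation, group buying, computational complexity, approximation

## 1. Introduction

Online platforms let buyers combine their orders and reach quantities at which sellers give discounts. A coordinator collects the bundles each buyer would accept and her reservation price for each. The coordinator then assigns at most one bundle to each buyer so as to maximize the total reservation price minus the total cost. This is the Combinatorial Coalition Formation (CCF) problem.

A platform usually controls two things: the price schedules that sellers may post, and the lists of bundles that buyers may submit. NP-hardness of the general problem does not tell it which choices lead to a tractable market, or whether good approximate solutions can be found for the others. We determine which choices allow exact optimization and which allow any approximation at all.

### 1.1. Related work

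CCF was introduced by Li and Sycara [19], and Li, Sycara and Scheller-Wolf [20] showed that it is NP-hard. Dávila-Gálvez, Labbé, Marianov, Ordóñez and Semet [7] gave mixed-integer formulations and a Benders decomposition. Their Theorem 1, our starting point, states that the decision problem is NP-complete even if all bundles are singletons. Related markets with volume discounts are studied in [5, 21].

The closest classifications concern degree-constrained subgraphs. Arulselvan et al. [2] separate easy from hard cases of matching with lower and upper quotas. They give an approximation ratio of one plus the largest upper quota and rule out ratios of order $n^{1/2-\varepsilon}$. Shao and Živný [23] classify weighted general factors on subcubic graphs. Deza and Onn [8] show that minimizing a sum of vertex-degree costs is NP-hard when convex and concave costs are mixed. The role of submodularity is familiar from valued constraint satisfaction [4]. In CCF, every quantity is feasible and each unit price must be non-increasing, so these results do not classify it.

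Weighted general factors with gaps of length at most one can be computed in polynomial time [10, 17]. This was applied to lower quotas of two in [6]. For weighted $k$-set packing, Hajiaghayi and Mittal [13] and Hu et al. [15] recently established the asymptotic approximation threshold $k/4$.

Parameterized hardness is known for activity selection with few activities [11], and for separable concave quadratic objectives in a general integer programming model [16].

### 1.2. Our contribution

Theorem 1 replaces the single hardness result of [7] by a trichotomy over all price sets and list classes. For example, fix any step price function with a discount starting at three or more units. Deciding whether a positive surplus exists is then NP-hard even if each buyer wants just one bundle of at most two products.

Three of the four polynomial cases are routine, and the fourth rests on [10, 17]. The main work is to prove that no other case exists and to locate the boundary of approximability. That boundary includes an unexpected approximable case with two-product bundles.

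We also sharpen the singleton case of [7] in two ways. Theorem 2 determines its approximation ratio asymptotically. Theorem 3 shows that the exponent of the natural dynamic program for few products is optimal up to a constant factor, under the Exponential Time Hypothesis (ETH).

### 1.3. Outline of paper

Section 2 defines the problem and states the classification. Section 3 gives the algorithms, and Section 4 gives the reductions. Section 5 treats singleton bundles. Section 6 concludes.

## 2. Problem definition and classification

### 2.1. Problem description

We use the model of [7, Section 2.1]. There is a set $\mathcal J$ of $n$ buyers and a set $\mathcal K$ of $m$ products. A *bundle* is a non-empty set of products. Buyer $j$ has a *list* $\mathcal B_j$ of bundles and a rational reservation price $r_j(b)\ge0$ for each $b\in\mathcal B_j$. We put $r_j(\emptyset)=0$. Let $\mathcal J_k$ be the set of buyers whose lists mention product $k$.

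A *tariff* is a non-increasing function $p:\{1,2,\dots\}\to\mathbb Q_{>0}$, where $p(s)$ is the unit price when $s$ units are bought. Its total cost is $c(s)=sp(s)$, with $c(0)=0$. Its marginal cost is $\mu(s)=c(s)-c(s-1)$. Monotonicity of $p$ gives

$$\mu(s)\le p(s). \tag{1}$$

Product $k$ has a tariff $p_k$, and the input contains $p_k(1),\dots,p_k(|\mathcal J_k|)$.

A *configuration* $C$ chooses $C(j)\in\mathcal B_j\cup\{\emptyset\}$ for each buyer. With $C_k=\{j:k\in C(j)\}$, its surplus is

$$v(C)=\sum_{j\in\mathcal J}r_j(C(j))-\sum_{k\in\mathcal K}c_k(|C_k|).$$

The maximum surplus is $\mathrm{OPT}\ge0$. A *$\rho$-approximation* is a polynomial-time algorithm that returns $C$ with $v(C)\ge\mathrm{OPT}/\rho$.

An integer $t\ge2$ is a *threshold* of $p$ if $p(t)<p(t-1)$. Table 1 names the properties that govern the complexity.

| Term | Meaning |
|---|---|
| flat tariff | it has no threshold |
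| pair tariff | it has no threshold greater than 2 |
| concave tariff | $\mu$ is non-increasing |
| singleton list | every bundle has one product |
| chain | the bundles are totally ordered by inclusion |
| narrow list | bundles have at most two products, and $\lvert b\triangle b'\rvert\le2$ for any two bundles |
| almost narrow list | bundles have at most two products, and no two two-product bundles are disjoint |

*Table 1: Properties of tariffs and lists.*

#### 2.1.1. Example

Let $p(1)=p(2)=10$ and $p(s)=7$ for $s\ge3$. One to four units cost $10,20,21,28$, so $p$ is not concave. Take four buyers with reservation prices $8,8,5,5$. The first two, together with either of the others, exactly cover their cost. Every other non-empty group makes a loss. Thus the last two buyers exclude each other, although the unit price never rises. Lemma 3 shows that every non-concave tariff can create such a conflict.

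### 2.2. Computational complexity of CCF

A *list class* is a set of lists closed under deleting bundles and renaming products. For a non-empty set $\mathcal P$ of tariffs and a list class $\mathcal L$, let $\mathrm{CCF}(\mathcal P,\mathcal L)$ be CCF restricted to tariffs in $\mathcal P$ and lists in $\mathcal L$. Consider the following conditions.

- **(P1)** All tariffs are flat.
- **(P2)** All lists are singleton lists with at most one bundle.
- **(P3)** All tariffs are concave and all lists are chains.
- **(P4)** All tariffs are pair tariffs and all lists are narrow.
- **(A1)** All lists are singleton lists.
- **(A2)** All tariffs are pair tariffs and all lists are almost narrow.

**Theorem 1.** *For every $\mathcal P$ and $\mathcal L$, the problem $\mathrm{CCF}(\mathcal P,\mathcal L)$ behaves as follows.*

*(a) If one of (P1)–(P4) holds, it is solvable in polynomial time.*

*(b) If none of (P1)–(P4) holds but (A1) or (A2) does, it is NP-hard to approximate within some constant greater than 1. It has a $\sqrt n$-approximation under (A1) and an $n$-approximation under (A2).*

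*(c) If none of the six conditions holds, deciding whether $\mathrm{OPT}>0$ is NP-hard. Hence, unless P = NP, there is no $\rho$-approximation for any finite $\rho$, even one depending on the instance.*

*The hardness statements hold with every $|\mathcal J_k|$ bounded by a constant that depends only on $\mathcal P$.*

Table 2 specializes the theorem to the class of all lists with at most $d$ bundles of at most $q$ products each. Each cell gives the condition for case (a), followed by the case that applies when the condition fails.

| | $q=1$ | $q=2$ | $q\ge3$ |
|---|---|---|---|
| $d=1$ | always | all concave or all pair; else (c) | all concave; else (c) |
| $d\ge2$ | all pair; else (b) | all flat; else (c) | all flat; else (c) |

*Table 2: Complexity by list length and bundle size.*

If $t$ is a threshold and $p(t+1)=p(t)$, then $\mu(t)<p(t)=\mu(t+1)$. So a non-flat tariff with finitely many steps is never concave. This gives the example in Section 1.2.

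## 3. Solution methods

### 3.1. Exact methods

**Proposition 1.** *Under (P1), (P2) or (P3), CCF is solvable in polynomial time.*

*Proof.* Under (P1), each buyer can be optimized separately. Under (P2), each product can be optimized separately: for every quantity $s$, try the $s$ largest reservation prices.

Under (P3), write the list of buyer $j$ as $b_{j,1}\subset b_{j,2}\subset\cdots$, and put $b_{j,0}=\emptyset$. Configurations correspond to sets $X$ of pairs $(j,i)$, $i\ge1$, in which $(j,i+1)\in X$ implies $(j,i)\in X$. Let $Z_k=\{(j,i):k\in b_{j,i}\setminus b_{j,i-1}\}$. The negative of the surplus is

$$\sum_k c_k(|X\cap Z_k|)-\sum_{(j,i)\in X}\bigl(r_j(b_{j,i})-r_j(b_{j,i-1})\bigr).$$

This function is submodular because each $c_k$ is concave. The number of violated implications is a directed cut function, so it is submodular too. Add a sufficiently large multiple of it and minimize the sum in polynomial time [12]. □

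We next use the following result [10; 17, Section 6]. Suppose a graph has integer edge weights and a set of allowed degrees at each vertex. Suppose also that successive allowed degrees differ by at most two. Then a maximum-weight edge set with allowed degrees can be found in polynomial time.

For pair tariffs, define

$$\theta_k=p_k(1)-p_k(2)\ge0,\qquad w_j(b)=r_j(b)-\sum_{k\in b}p_k(2).$$

If $|\mathcal J_k|=1$, we may take $p_k(2)=p_k(1)$. Then

$$v(C)=\sum_j w_j(C(j))-\sum_{k:\,|C_k|=1}\theta_k. \tag{2}$$

**Proposition 2.** *Under (P4), CCF is solvable in polynomial time.*

*Proof.* Create a vertex for each product $k$, allowing every degree except 1. Join it by an edge of weight $-\theta_k$ to a new leaf that allows degrees 0 and 1.

For each buyer $j$, create a vertex $*_j$ that allows degrees 0 and 1. Replace each singleton $\{k\}$ in her list by $\{k,*_j\}$, keeping its weight $w_j$. Since the list is narrow, it becomes a family of pairwise intersecting pairs. Such a family is a star or a triangle.

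(i) For a star $\{z,z_1\},\dots,\{z,z_h\}$, create vertices $j',j''$ that must have degree 1. Add edges $zj'$ and $j'j''$ of weight zero, and edges $j''z_i$ of weight $w_j(\{z,z_i\})$. Either only $j'j''$ is used, or $zj'$ and exactly one $j''z_i$ are used.

(ii) For a triangle on $z_1,z_2,z_3$, create a vertex that allows degrees 0 and 2, and join it to these three vertices. Choose the three edge weights so that their pairwise sums are the three bundle weights. This linear system always has a solution.

In both cases, the feasible choices are exactly to buy nothing or to buy one listed bundle at its weight $w_j$. The leaf edge of product $k$ is forced when $|C_k|=1$ and can be omitted otherwise. By (2), the maximum weight is OPT, and a maximum-weight edge set yields an optimal configuration. Scale the weights to integers and apply the cited result. □

### 3.2. Approximation methods

For singleton lists, a *group* is a pair $(k,S)$ with $\emptyset\ne S\subseteq\mathcal J_k$. Its weight is

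$$w(k,S)=\sum_{j\in S}r_j(\{k\})-c_k(|S|).$$

A *packing* is a family of groups with disjoint buyer sets. Merging groups that buy the same product cannot raise its unit price. So every packing gives a configuration of at least its weight, and OPT is the maximum weight of a packing.

**Proposition 3.** *Under (A1), CCF has a $\sqrt n$-approximation.*

*Proof.* Among the positive-weight groups of unassigned buyers, repeatedly select one maximizing $w(k,S)/\sqrt{|S|}$. Such a group is found by sorting, for each $k$ and each size. This is the greedy rule of Lehmann, O'Callaghan and Shoham [18], which has ratio $\sqrt n$ for weighted set packing on $n$ elements. □

The next proof uses a consequence of Seymour's theorem on sums of circuits [22]. In a bridgeless multigraph, the all-ones edge vector is a nonnegative combination of incidence vectors of circuits. A loop counts as a circuit.

**Proposition 4.** *Under (A2), CCF has an $n$-approximation.*

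*Proof.* Enumerate all ways to choose at most two buyers and one singleton bundle for each. Restrict those buyers to the chosen bundles, and delete all singletons from the other lists. The resulting lists are narrow, so Proposition 2 applies. Return the best solution found.

It suffices to exhibit a configuration of surplus at least $\mathrm{OPT}/n$ in which at most two buyers take singletons. Assume $\mathrm{OPT}>0$ and let $C$ be optimal. Build a multigraph $H$ on $\mathcal K\cup\{\infty\}$ as follows:

- A buyer $j$ taking $\{k,k'\}$ gives an edge $kk'$ of weight $w_j(\{k,k'\})$.
- A buyer $j$ taking $\{k\}$ gives an edge $k\infty$ of weight $w_j(\{k\})$.
- Each product with $|C_k|=1$ gives a *penalty edge* $k\infty$ of weight $-\theta_k$.

Call an edge set *valid* if no product has degree 1 in it. The set $E(H)$ is valid and has weight OPT.

The buyers represented in a valid set $X$ form a configuration whose surplus is at least the weight of $X$. Indeed, a product with exactly one of these buyers must have its penalty edge in $X$, and any other penalty edges have nonpositive weight. Also, every non-empty valid set contains a buyer's edge.

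Let $V_0$ be the vertex set of the component containing $\infty$ after all bridges of $H$ are deleted. Each edge with exactly one endpoint $x\in V_0$ is a bridge and cuts off a subgraph disjoint from $V_0$. Replace this bridge and subgraph by one new edge $x\infty$, which is a loop if $x=\infty$. Together with $H[V_0]$, the new edges form a bridgeless multigraph $H'$.

Take a circuit of $H'$ and expand each new edge into the bridge and subgraph it replaced. The resulting set is valid: products in $V_0$ have degree 0 or 2, and products in an included subgraph keep their full degree in $H$. It has at most two edges at $\infty$. Each component of $H$ not containing $\infty$ is also valid and has no edge at $\infty$.

Applying Seymour's theorem to $H'$ and adding these components gives

$$\chi_{E(H)}=\sum_X\lambda_X\chi_X,\qquad\lambda_X\ge0,$$

where $\chi$ denotes incidence vectors and each $X$ is non-empty, valid, and has at most two edges at $\infty$. Summing over the buyers' edges gives $\sum_X\lambda_X\le n$. Therefore some $X$ has weight at least $\mathrm{OPT}/n$. At most two of its buyers take singletons. □

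## 4. Hardness results

### 4.1. Simulating lists and constraints

Let $L_i$ denote a list consisting of one bundle of $i$ products. Let $L_{i|h}$ denote a list of two disjoint bundles of sizes $i$ and $h$. A list is *available* if buyers having it can be replaced by buyers with lists in $\mathcal L$ without changing the surplus of any configuration.

**Lemma 1.** *If $\mathcal L$ has a bundle with at least $i$ products, then $L_i$ is available. If $\mathcal L$ has a list that is not a chain, then $L_{1|1}$ is available.*

*Proof.* In the first case, keep that bundle and select $i$ of its products. In the second, keep two incomparable bundles and select from each a product absent from the other. Make all unselected products private to the buyer, with any tariff $p\in\mathcal P$. Raise the reservation price of each bundle by $p(1)$ for every private product in it. □

We construct reservation prices by giving each $j\in\mathcal J_k$ a rational *share* $\sigma_{jk}$, which may be negative. The *slack* of a set $S\subseteq\mathcal J_k$ is

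$$c_k(|S|)-\sum_{j\in S}\sigma_{jk}.$$

A set is *tight* if its slack is zero. A configuration is tight if every $C_k$ is tight.

We also give integer *scores* $\omega_j(b)$ to the listed bundles. Unspecified scores are zero. The score $\omega(C)$ of a configuration is the sum of the scores of the chosen bundles.

**Lemma 2.** *Suppose all slacks are nonnegative and $\sum_{k\in b}\sigma_{jk}>0$ for all $j$ and $b\in\mathcal B_j$. Let $\delta>0$ be a rational lower bound on these sums and on all positive slacks. Put*

$$\varepsilon=\frac{\delta}{1+\sum_{j,b}|\omega_j(b)|},\qquad r_j(b)=\sum_{k\in b}\sigma_{jk}+\varepsilon\,\omega_j(b).$$

*Then all reservation prices are positive. A tight configuration has surplus $\varepsilon\omega(C)$, and every other configuration has negative surplus.*

*Proof.* The surplus equals $\varepsilon\omega(C)$ minus the sum of the slacks of the sets $C_k$. Both $\varepsilon|\omega(C)|$ and $\varepsilon|\omega_j(b)|$ are smaller than $\delta$. □

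Each reduction below uses finitely many kinds of product, so $\delta$ is a constant.

**Lemma 3.** *Let $p$ be a tariff. Each of the following products has nonnegative slacks.*

*(i) **Link.** Let $t$ be a threshold. Give each of $t$ buyers the share $p(t)$. The only tight sets are the empty set and the full set.*

*(ii) **Gate.** Suppose $p(a)<p(1)$. Give each of $a$ main buyers the share $p(a)$, and one extra buyer the share $\mu(a+1)$. The empty set, the set of all main buyers, and the full set are tight. The extra buyer alone is not tight.*

*(iii) **Fork.** Suppose $\mu(a)<\beta<\mu(a+1)$. Then $a\ge2$. Give each of $a-1$ stem buyers the share $\alpha=(c(a)-\beta)/(a-1)>0$, and each of two branch buyers the share $\beta$. The tight sets are exactly the empty set and the two sets formed by all stem buyers and one branch buyer.*

*Moreover, let $\eta>0$. Every non-flat tariff has a gate with $\mu(a+1)>-\eta$, and every non-concave tariff has a fork with $\beta>-\eta$.*

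*Proof.* (i) For $0<s<t$, we have $c(s)=sp(s)>sp(t)$.

(ii) By (1), every share is at most $p(a)$. A set of size $s\le a$ therefore has total share at most $sp(a)\le c(s)$. The main buyers have total share $c(a)$, and the full set has total share $c(a+1)$. Finally, $\mu(a+1)\le p(a)<c(1)$.

(iii) By (1), $\mu(2)\le\mu(1)$, so $a\ge2$. Also $\beta<\mu(a+1)\le p(a)$, which gives $\alpha>p(a)>\beta$. The inequality $\beta>\mu(a)$ gives $\alpha<p(a-1)$. Hence a set of size $1\le s\le a-1$ has total share less than $sp(a-1)\le c(s)$.

A set of size $a$ has total share $c(a)$ if it contains all stem buyers. Otherwise its total share is $c(a)+\beta-\alpha<c(a)$. The full set has total share $c(a)+\beta<c(a+1)$.

For the last assertion, $c$ is positive on positive integers, so $\mu(s)>-\eta$ for infinitely many $s$. This gives the gate. For the fork, take $a_0$ with $\mu(a_0)<\mu(a_0+1)$, and let $a\ge a_0$ be least with $\mu(a+1)>-\eta$. Either $a=a_0$ or $\mu(a)\le-\eta$. In both cases $\max\{\mu(a),-\eta\}<\mu(a+1)$, and we choose a rational $\beta$ strictly between these values. □

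### 4.2. The approximable cases

Write $\mathrm{is}(G)$ for the maximum size of an independent set in $G$. On simple cubic graphs, it is NP-hard to approximate within some constant greater than 1 [1]. In weighted $t$-set packing, we seek a maximum-weight disjoint subfamily of given sets of size at most $t$.

**Proposition 5.** *Let $t$ be a threshold of $p\in\mathcal P$. Weighted $t$-set packing reduces, preserving approximation ratios, to CCF with tariff $p$ and singleton lists. If $t\ge3$, then CCF with tariff $p$ and lists $L_1,L_{1|1}$ is NP-hard to approximate within some constant greater than 1.*

*Proof.* We follow the set packing idea of [2, 7]. Scale the weights to integers and pad each set to size $t$ with new elements. Create a link for each set. Create a buyer for each element, listing the links of the sets containing it. For each link, give one of its buyers a score for that link equal to the set's weight.

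Tight configurations correspond to packings, and score equals weight. Lemma 2 proves the first statement. For the second, use the unit-weight sets formed by the three edges at each vertex of a cubic graph. Each element then lies in at most two sets. □

**Proposition 6.** *If $\mathcal P$ contains a non-flat pair tariff and $L_{2|1}\in\mathcal L$, then CCF is NP-hard to approximate within some constant greater than 1.*

*Proof.* Use this tariff for all products, and let every share be $p(2)$. All slacks are nonnegative, and a set is tight exactly when its size is not 1.

Let $G=(V,E)$ be cubic. For each $e\in E$, create a product $k_e$ and a helper buyer who wants only $\{k_e\}$, with score 1.

For each $x\in V$, create three products, viewed as the corners of a triangle. Assign its three sides to the three edges at $x$. For each edge $e$ at $x$, create a buyer whose two bundles are the assigned side and $\{k_e\}$. Give one side of each triangle score 1.

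In a tight configuration, either all sides of a triangle are bought or none is. Let $U$ be the set of vertices whose triangles are bought, and let $e(U)$ count the edges inside $U$. The helper of such an edge cannot buy, since she would be alone. The score is therefore at most $|E|+|U|-e(U)$. Deleting one endpoint of each edge inside $U$ leaves an independent set of size at least the score minus $|E|$.

Conversely, let $U$ be independent. Buy its triangles, and let all other buyers take their products $k_e$. This is tight and has score $|E|+|U|$. The maximum score is thus $|E|+\mathrm{is}(G)$.

Since $\mathrm{is}(G)\ge|V|/4$, we have $|E|\le6\,\mathrm{is}(G)$. By Lemma 2, a $(1+\xi)$-approximation yields an independent set of size at least $(1-7\xi)\,\mathrm{is}(G)$. This is NP-hard for a sufficiently small constant $\xi>0$. □

### 4.3. Deciding whether a positive surplus exists

Both reductions start from the following NP-complete problem.

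- *Instance:* A simple cubic graph $G=(V,E)$ and an integer $K\ge1$.
- *Question:* Is $\mathrm{is}(G)\ge K$?

**Proposition 7.** *Suppose $L_1$ and $L_2$ are available and $p\in\mathcal P$ has a threshold $t$. Suppose also that*

*(i) $t\ge3$ or $L_3$ is available; and*

*(ii) $\mathcal P$ contains a non-concave tariff or $L_{1|1}$ is available.*

*Then deciding whether $\mathrm{OPT}>0$ is NP-hard.*

*Proof.* All links use $p$ and $t$. We regard a link as having $t$ *places*, one for each buyer. Choose gates, and forks if needed, by Lemma 3 with $\eta=p(t)$.

**Blocks.** For any $\ell$, we build a connected arrangement of links with at least $\ell$ vacant places.

- If $t\ge3$, take links $k_1,\dots,k_\ell$ and, for each $i<\ell$, one buyer wanting only $\{k_i,k_{i+1}\}$.
- Otherwise, take links $k_0,\dots,k_\ell,k'_1,\dots,k'_\ell$ and, for each $1\le i\le\ell$, one buyer wanting only $\{k_{i-1},k_i,k'_i\}$.

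Once its vacant places are filled, a block has two possible states in a tight configuration. Either each of its links is bought by all its buyers, or none of its links is bought. Call the block *active* in the first state.

Create a block $X_0$ with at least $a|V|$ vacant places, where $a$ is the number of main buyers of a gate. For each $x\in V$, create a block $X_x$ with at least four vacant places.

**Vertices.** For each $x$, create a gate $g_x$. Each main buyer fills a place at some link $k$ of $X_0$ and wants only $\{g_x,k\}$. The extra buyer similarly fills a place in $X_x$, and her bundle has score 2. Give the bundle of one fixed main buyer in the entire instance the score $1-2K$.

By Lemma 3(ii), in a tight configuration $X_x$ can be active only if $X_0$ is active.

**Edges.** Consider $xy\in E$. If $L_{1|1}$ is available, create a buyer who fills one place in $X_x$ and one in $X_y$. Her two bundles are the corresponding single links.

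Otherwise, create a fork. Its stem buyers want only the fork. Its two branch buyers fill places in $X_x$ and $X_y$, respectively, and each wants only the pair consisting of the fork and her link.

In either construction, $X_x$ and $X_y$ cannot both be active in a tight configuration.

Fill all remaining places with buyers who want only that link. Every negative share exceeds $-p(t)$ and occurs in a bundle together with a link share $p(t)$. So Lemma 2 applies.

**Correctness.** If $X_0$ is inactive in a tight configuration, the score is zero. Otherwise, $U=\{x:X_x\text{ is active}\}$ is independent and the score is $2|U|-2K+1$.

Conversely, for any independent $U$, activate exactly $X_0$ and the blocks $X_x$ with $x\in U$. Every gate is then tight. Each $L_{1|1}$ buyer takes the link in her active block, if there is one. The stem buyers of a fork buy exactly when one of its branch buyers does. This configuration is tight.

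Hence $\mathrm{OPT}>0$ if and only if $\mathrm{is}(G)\ge K$. □

The remaining reduction adapts the idea of paths with forbidden pairs [9].

**Proposition 8.** *If $\mathcal P$ contains a non-flat pair tariff and $L_{2|2}\in\mathcal L$, then deciding whether $\mathrm{OPT}>0$ is NP-hard.*

*Proof.* For this tariff, $\mu(2)<p(2)=\mu(3)$. There are therefore links with two buyers, and forks with one stem buyer and $\beta>0$. All their shares are positive.

Order the vertices of $G$ cyclically, and let $x^+$ follow $x$. For each $x$, create forks $f_x,f'_x$ and links $k_x,k'_x$. Add the following buyers.

- A buyer wanting only $\{f'_x,f_{x^+}\}$. She is the stem buyer of both forks.
- A buyer wanting only $\{f_x,f'_x\}$. She is a branch buyer of both forks, and her bundle is the *short route* at $x$.
- One buyer for each edge of $G$, as described next.

The *long route* at $x$ consists of the pairs $\{f_x,k_x\}$, $\{k_x,k'_x\}$ and $\{k'_x,f'_x\}$. Assign these to the three edges at $x$. The buyer of edge $xy$ lists its assigned pair at $x$ and its assigned pair at $y$. These bundles are disjoint. The buyers of the first and last pairs of a long route are the second branch buyers of $f_x$ and $f'_x$.

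Give the first pair of each long route score 2. Give the bundle of one stem buyer score $1-2K$.

In a tight configuration, the links force each long route to be bought entirely or not at all. The forks then allow two possibilities at $x$. Either neither stem buyer buys and no route is bought, or both buy and exactly one route is bought. Consecutive vertices share a stem buyer, so every non-empty tight configuration uses exactly one route at every vertex.

The vertices using long routes form an independent set $U$, because each edge buyer takes at most one bundle. Every independent set arises in this way, with score $2|U|-2K+1$. Lemma 2 completes the proof. □

### 4.4. Proof of Theorem 1

Part (a) is Propositions 1 and 2. The algorithms in part (b) are Propositions 3 and 4. For the hardness in (b), assume that (P1)–(P4) fail, and consider two cases.

(i) Suppose (A1) holds. Since (P2) fails, $L_{1|1}\in\mathcal L$. Singleton lists are narrow, so the failure of (P4) gives a threshold $t\ge3$. Apply Proposition 5.

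(ii) Suppose (A2) holds. Since (P1) fails, there is a non-flat pair tariff. Since (P4) fails, some list is almost narrow but not narrow. It must contain a two-product bundle and a singleton disjoint from it. Apply Proposition 6.

For part (c), the failure of (P1) gives a non-flat tariff. The failure of (A1) makes $L_1$ and $L_2$ available by Lemma 1. The failure of (P3) gives a non-concave tariff or makes $L_{1|1}$ available.

If some threshold is at least 3, or some bundle has at least three products, Proposition 7 applies. Otherwise all tariffs are pair tariffs and all bundles have at most two products. The failure of (A2) then gives $L_{2|2}\in\mathcal L$, and Proposition 8 applies.

An approximation with any finite ratio returns positive surplus exactly when $\mathrm{OPT}>0$. Finally, every product in these reductions has a bounded number of buyers. □

## 5. Singleton bundles

### 5.1. The best approximation ratio

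Even if all discounts start by quantity $\tau$, an optimal group may have more than $\tau$ buyers. Splitting large groups gives a reduction to $(2\tau-1)$-set packing, which loses about a factor of two. We avoid this loss by observing that a group well above its last threshold can lose members and keep its price.

**Theorem 2.** *Let $\mathcal L$ be the class of all singleton lists, and suppose the largest threshold occurring in $\mathcal P$ is a fixed integer $\tau\ge3$.*

*(a) A $\rho$-approximation for $\mathrm{CCF}(\mathcal P,\mathcal L)$ gives a $\rho$-approximation for weighted $\tau$-set packing.*

*(b) A $\rho$-approximation for weighted $\tau$-set packing gives a $(\rho+4\sqrt\tau+7)$-approximation for $\mathrm{CCF}(\mathcal P,\mathcal L)$.*

*Proof.* Part (a) is Proposition 5. For (b), assume $\rho\le\tau$, since the greedy algorithm for set packing has ratio $\tau$. Put

$$g=\lfloor2\sqrt\tau\rfloor,\qquad u_{jk}=r_j(\{k\})-p_k(\tau).$$

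For $|S|\ge\tau$, we have $w(k,S)=\sum_{j\in S}u_{jk}$.

Take an optimal packing. Each of its groups has nonnegative weight. In a group of size greater than $\tau$, every $u_{jk}$ is nonnegative, since otherwise removing $j$ would improve the packing. Write $\mathrm{OPT}=W_1+W_2$, where $W_1$ is the weight of the groups of size less than $\tau+g$.

**Small groups.** Apply the given algorithm to all positive-weight groups of size at most $\tau$, obtaining weight $A_1$. A group with $\tau<|S|<\tau+g$ retains at least a fraction $\tau/(\tau+g-1)$ of its weight on its best $\tau$ members. Thus

$$W_1\le\rho\Bigl(1+\frac{g-1}{\tau}\Bigr)A_1\le(\rho+g-1)A_1. \tag{3}$$

**Large groups.** Call $Q=(k,S)$ *large* if $\tau+g\le|S|<2(\tau+g)$ and $u_{jk}\ge0$ for all $j\in S$. For fixed $\tau$, there are polynomially many large groups. Solve

$$Z=\max\Bigl\{\sum_Q w(Q)x_Q:\ \sum_{Q\ni j}x_Q\le1\ \ (j\in\mathcal J),\ \ x\ge0\Bigr\}$$

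over the large groups. The groups counted in $W_2$ split into large groups without loss, so $Z\ge W_2$.

We round by the standard method of sampling and alteration, in deterministic form. For a vector $y$ indexed by large groups, put $Y_{Q,j}=\sum_{Q'\ne Q,\ Q'\ni j}y_{Q'}$ and

$$\Phi(y)=\sum_{Q=(k,S)}y_Q\sum_{j\in S}u_{jk}\Bigl(1-Y_{Q,j}-\frac{\sum_{i\in S}Y_{Q,i}}{|S|-\tau+1}\Bigr).$$

Given a binary $y$, remove every buyer who lies in two or more selected groups. Then discard each group left with fewer than $\tau$ buyers. If $j$ is removed, $Y_{Q,j}\ge1$. If $Q$ is discarded, the fraction in the parentheses is at least 1. So the expression in parentheses is at most 0 for a lost buyer and at most 1 for a retained one. The resulting packing has weight at least $\Phi(y)$.

Let $\kappa=(\tau+g)/(g+1)$ and $\lambda=1/(2(1+\kappa))$, and let $x$ be optimal for the linear program. At $y=\lambda x$, every $Y_{Q,j}$ is at most $\lambda$. Also $|S|/(|S|-\tau+1)\le\kappa$ for each large group. Hence

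$$\Phi(\lambda x)\ge\lambda\bigl(1-\lambda(1+\kappa)\bigr)Z=\frac{Z}{4(1+\kappa)}.$$

The function $\Phi$ is multilinear, so its coordinates can be rounded to 0 or 1, one at a time, without decreasing it. We obtain a packing of weight $A_2$ with

$$W_2\le4(1+\kappa)A_2=\Bigl(8+\frac{4(\tau-1)}{g+1}\Bigr)A_2. \tag{4}$$

Return the better packing. Adding (3) and (4), and using $g\le2\sqrt\tau<g+1$, gives $\mathrm{OPT}\le(\rho+4\sqrt\tau+7)\max\{A_1,A_2\}$. □

Hajiaghayi and Mittal [13, Theorems 1.1 and 1.5] give a deterministic ratio $k/4+O(k\log\log k/\log k)$ for weighted $k$-set packing. They also prove that, for every $\varepsilon>0$ and all sufficiently large $k$, the ratio $k/(4+\varepsilon)$ is NP-hard under randomized reductions. Theorem 2 therefore gives the following.

**Corollary 1.** *In the setting of Theorem 2, unless NP ⊆ BPP, the best polynomial-time approximation ratio is $(1/4+o(1))\tau$ as $\tau\to\infty$. The error term is uniform over $\mathcal P$.*

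If the thresholds in $\mathcal P$ are unbounded and all singleton lists are allowed, no constant ratio is possible unless P = NP. This follows from Proposition 5 and the NP-hardness of approximating $k$-set packing within $\Omega(k/\log k)$ [14].

### 5.2. Few products

The experiments in [7] use many buyers and few products. Any CCF instance can be solved in time $(n+1)^m$ times a polynomial in the input size. Process the buyers in order, and store the best total reservation price for each vector of quantities. The next theorem shows that the linear dependence of the exponent on $m$ is necessary under ETH.

**Theorem 3.** *CCF is W[1]-hard parameterized by $m$. Under ETH, it has no $f(m)n^{o(m)}$-time algorithm for any computable function $f$. Both statements hold even if every list consists of two singletons, all data are polynomially bounded integers, and all products have the tariff $p(s)=n+1-s$ for $1\le s\le n$.*

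*Proof.* Deciding whether an $N$-vertex graph has a clique of size $h$ is W[1]-hard. Under ETH, it cannot be done in time $f(h)N^{o(h)}$ [3]. Let $G$ have vertices $1,\dots,N$, and assume $2\le h\le N$.

We use the standard encoding of vertices by a Sidon set. Put $s_i=i+2Ni^2$ and $R=s_N$. For $i\ne i'$, the difference $s_i-s_{i'}$ determines the ordered pair $(i,i')$. Indeed, its residue modulo $2N$ determines $i-i'$, and the remaining part then determines $i+i'$.

Create products $0,1,\dots,h$, so $m=h+1$. Define

$$D_{k0}=\{s_1,\dots,s_N\}\quad(k\ge1),\qquad D_{kl}=\{\pm(s_i-s_{i'}):ii'\in E(G)\}\quad(k>l\ge1).$$

Let $\phi_{kl}(x)$ be 0 if $x\in D_{kl}$ and 1 otherwise. Put $F_{kl}(x)=mx^2+\phi_{kl}(x)$. Its second differences are at least $2m-2$, so it is convex on the integers.

For each pair $k>l$, create $2R$ buyers, indexed by $x=-R+1,\dots,R$. Thus $n=m(m-1)R$. With $M=n+2mR$, buyer $x$ has the two reservation prices

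$$r(\{l\})=M,\qquad r(\{k\})=M-\bigl(F_{kl}(x)-F_{kl}(x-1)\bigr).$$

Both exceed $p(1)=n$. By (1), every buyer buys in an optimal configuration.

Suppose $R+x_{kl}$ buyers of the pair $k>l$ take $k$ and the others take $l$. By convexity, it is best to give $k$ to those with the smallest indices. The total reservation price of these $2R$ buyers is then

$$2RM+F_{kl}(-R)-F_{kl}(x_{kl}).$$

Set $x_{lk}=-x_{kl}$ and $z_k=\sum_{l\ne k}x_{kl}$. Then $|C_k|=(m-1)R+z_k$ and $\sum_kz_k=0$. Since $c(s)=(n+1)s-s^2$, the best surplus for these quantities is

$$B+\sum_kz_k^2-m\sum_{k>l}x_{kl}^2-\sum_{k>l}\phi_{kl}(x_{kl}),$$

where

$$B=nM+\sum_{k>l}F_{kl}(-R)-n(n+1)+m(m-1)^2R^2.$$

We use the identity

$$m\sum_{k>l}x_{kl}^2-\sum_kz_k^2=\sum_{k>l>o}(x_{kl}+x_{lo}+x_{ok})^2. \tag{5}$$

To check it, expand the right side. Each square $x_{kl}^2$ appears $m-2$ times. By antisymmetry, the cross terms total $2\sum_{k>l}x_{kl}^2-\sum_kz_k^2$.

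It follows that $\mathrm{OPT}\ge B$ exactly when there are integers $x_{kl}\in D_{kl}$, for $k>l$, that make every triangle sum in (5) zero.

Given such integers, write $x_{k0}=s_{i_k}$. The triangles containing product 0 give $x_{kl}=s_{i_k}-s_{i_l}$. This difference belongs to $D_{kl}$, so $i_k$ and $i_l$ are distinct and adjacent. Hence $i_1,\dots,i_h$ form a clique. Conversely, a clique defines such integers by the same formulas, and they lie in $[-R,R]$.

The construction takes polynomial time, with $m=h+1$ and $n=O(h^2N^3)$. Both lower bounds follow. □

## 6. Conclusions

Assuming P ≠ NP, we have determined when CCF is polynomially solvable and when it admits any approximation ratio, for all sets of positive non-increasing tariffs and all list classes. Outside six explicit cases, even deciding whether a profitable configuration exists is NP-hard. For singleton bundles, the last discount threshold determines the best ratio asymptotically, unless NP ⊆ BPP. Under ETH, a small number of products does not permit an exponent sublinear in that number.

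Two questions remain open. In the hard part of case (A2), we prove only a constant lower bound and a ratio of $n$, and we do not know whether a constant ratio is achievable. Also, the lower bound in Corollary 1 allows singleton lists of any length, and we have not determined the best ratio when that length is fixed.

## References

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

[2] A. Arulselvan, Á. Cseh, M. Groß, D. F. Manlove, and J. Matuschke. Matchings with lower quotas: Algorithms and complexity. *Algorithmica*, 80:185–208, 2018.

[3] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72:1346–1367, 2006.

[4] D. A. Cohen, M. C. Cooper, P. G. Jeavons, and A. A. Krokhin. The complexity of soft constraint satisfaction. *Artificial Intelligence*, 170:983–1016, 2006.

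[5] L. Coviello, Y. Chen, and M. Franceschetti. Group buying with bundle discounts: computing efficient, stable and fair solutions. arXiv:1506.00682, 2015.

[6] Á. Cseh, T. Friedrich, and J. Peters. Pareto optimal and popular house allocation with lower and upper quotas. arXiv:2107.03801, 2021.

[7] S. Dávila-Gálvez, M. Labbé, V. Marianov, F. Ordóñez, and F. Semet. A mixed-integer optimization formulation for buyers formation. Preprint hal-04347339, 2023.

[8] G. Deza and S. Onn. Optimization over degree sequences of graphs. arXiv:1908.09278, 2019.

[9] H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, 2:227–231, 1976.

[10] S. Dudycz and K. Paluch. Optimal general matchings. arXiv:1706.07418.

[11] E. Eiben, R. Ganian, and S. Ordyniak. A structural approach to activity selection. In *Proceedings of IJCAI*, 2018.

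[12] M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1:169–197, 1981.

[13] M. Hajiaghayi and D. Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.

[14] E. Hazan, S. Safra, and O. Schwartz. On the complexity of approximating $k$-set packing. *Computational Complexity*, 15:20–39, 2006.

[15] M. Hu, J. Ma, J. Wu, A. Zhang, and Y. Chen. Almost tight bound for weighted $k$-set packing. arXiv:2612.06893, 2026.

[16] D. Knop, M. Koutecký, A. Levin, M. Mnich, and S. Onn. Multitype integer monoid optimization and applications. arXiv:1909.07326, 2019.

[17] Y. Kobayashi. Optimal general factor problem and jump system intersection. arXiv:2209.00779, 2022.

[18] D. Lehmann, L. I. O'Callaghan, and Y. Shoham. Truth revelation in approximately efficient combinatorial auctions. *Journal of the ACM*, 49:577–602, 2002.

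[19] C. Li and K. Sycara. Algorithm for combinatorial coalition formation and payoff division in an electronic marketplace. In *Proceedings of AAMAS*, pages 120–127, 2002.

[20] C. Li, K. Sycara, and A. Scheller-Wolf. Combinatorial coalition formation for multi-item group-buying with heterogeneous customers. *Decision Support Systems*, 49:1–13, 2010.

[21] T. Lu and C. Boutilier. Matching models for preference-sensitive group purchasing. In *Proceedings of the ACM Conference on Electronic Commerce*, 2012.

[22] P. D. Seymour. Sums of circuits. In *Graph Theory and Related Topics*, pages 341–355. Academic Press, 1979.

[23] S. Shao and S. Živný. Real-weighted general factors on subcubic graphs. arXiv:2301.11761.
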